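# Augmented Lagrangian Duality and Decomposition for Mixed Integer Programs with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the augmented Lagrangian dual (ALD) of a problem with $m$ linear complicating constraints over an arbitrary compact set $X$, when the costs and constraint coefficients are independent standard Gaussians. No structure is assumed of $X$. Let $D$ and $w$ be its diameter and Gaussian width, let $\kappa=w/D$, and let $L=m\log((2+\kappa)(1+\rho))$, where $\rho$ is the penalty coefficient. Suppose that $\kappa^2$ exceeds a large constant multiple of $L$ and that the right-hand side is within $w/2$ of the image of a fixed point of $X$. We prove that, with probability at least $1-1/\kappa$, ALD with the Euclidean norm exceeds the classical Lagrangian dual by $O(LD^2/w)$, and that this order is attained. Given $w$ and $D$, ALD can be solved to the same additive accuracy by $e^{O(L)}$ parallel linear optimizations over $X$. Their number is polynomial in $\kappa$ and $\rho$ for fixed $m$, and they decompose whenever the classical relaxation does. For inequality constraints, the bound with $\rho=0$ holds for the duality gap itself, and the subproblems return a feasible solution that achieves it. Finally, for every mixed binary linear set in $[0,1]^n$ and every right-hand side, best-bound branch-and-price solves the inequality constrained problem exactly in $2^{\tilde O(m\sqrt n)}$ nodes with high probability. For fixed $m$ this exponent is optimal up to logarithmic factors.

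**Keywords** mixed integer programming; augmented Lagrangian duality; decomposition; duality gap; Gaussian width

## 1 Introduction

We consider the mixed integer programming (MIP) problem

$$z^{\rm IP}:=\inf\{c^\top x \mid Ax=b,\ x\in X\},\tag{1}$$

its inequality constrained version

$$z^{\rm IP}_{\ge}:=\inf\{c^\top x \mid Ax\ge b,\ x\in X\},\tag{2}$$

and the augmented Lagrangian dual (ALD) of (1),

$$z_\rho^{\rm LD+}:=\sup_{\lambda\in\mathbb R^m}\ \min_{x\in X}\ \{c^\top x+\lambda^\top(b-Ax)+\rho\|b-Ax\|\}.$$

The matrix $A$ has $m$ rows, and $X$ is a compact set over which linear functions are comparatively easy to optimize. The choice $\rho=0$ gives the classical Lagrangian dual (LD).

Boland and Eberhard [4] showed that ALD closes the duality gap as $\rho\to\infty$. Feizollahi, Ahmed and Sun [16] proved that a finite $\rho$ suffices for every feasible and bounded rational mixed integer linear program. Their theorem has been extended to quadratic, convex and nonconvex problems [20, 3, 22]. The penalty term, however, destroys the structure that made $X$ easy, and [16] ends by asking how ALD can be decomposed and solved in parallel. The decomposition methods of Sun, Sun and Yin [26] converge globally, with iteration bounds exponential in the number of linking variables. Cifuentes, Dey and Xu [10] obtain exact decomposable duals for tree-structured problems, using up to exponentially many multipliers. In the worst case, minimizing a nonlinear function of one linear form over a 0/1 set can require exponentially many linear optimizations [21].

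It is therefore natural to ask how much the penalty gains on typical data, and whether linear subproblems can recover that gain. The available bounds on duality gaps rely on the structure of $X$. For a product of many blocks, the Shapley–Folkman lemma applies [25, 1, 27, 13]. For $X=\{0,1\}^n$ and random data, the gap is $O_m(\log^2n/n)$ [14, 6, 7] and branch-and-bound is polynomial for fixed $m$ [11, 6]. Branch-and-price has been analyzed for random two-stage packing problems [12], and random budget constraints have been studied for trees, paths and matchings in complete graphs [17, 18]. The smoothed analysis in [2] covers general 0/1 sets, but it needs a pseudopolynomial algorithm for the constrained problem.

In this paper the entries of $c$ and $A$ are independent standard Gaussians, as in [6], while $X$ is *arbitrary*. Let $D$ be the diameter of $X$, let $w$ be its Gaussian width, and put $\kappa=w/D$. The objective has range of order $w$ over $X$ and fluctuates on the scale $D$. We show that duality gaps occur on the much smaller scale $D^2/w$. Fix $x^0\in X$ and a failure probability $p\in(0,1/2]$, and write

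$$L(\rho):=(m+1)\log\big((2+\kappa)(1+\rho)\big)+\log(1/p).\tag{3}$$

Our contributions are as follows. The first three assume that $\kappa^2\ge C_0L(\rho)$ for a large absolute constant $C_0$, with $\rho=0$ in the third.

1. For all $b$ with $\|b-Ax^0\|\le w/2$, we prove that $z_\rho^{\rm LD+}-z^{\rm LD}=O(L(\rho)D^2/w)$. An example shows that this order is attained, including its dependence on $m$ and $\rho$.
2. Given $w$ and $D$, we solve ALD to this accuracy with $e^{O(L(\rho))}$ linear optimizations over $X$. They can run in parallel and do not depend on $b$. This gives an answer, for Gaussian data and up to an additive error, to the decomposition question of [16].
3. For all $b$ with $\|(b-Ax^0)^+\|\le w/2$, the duality gap of (2) is $O(L(0)D^2/w)$, and the subproblems return a feasible solution within this gap. For *every* $X\subseteq\{0,1\}^n$ with at least $2^{\delta n}$ points, and $p=1/n$, the gap is thus $O_\delta(m\log n)$, while the objective has range of order $n$.
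4. For every mixed binary linear set $X\subseteq[0,1]^n$ and every $b$, best-bound branch-and-price solves (2) exactly in $\exp(O(m\sqrt n\log^{3/2}n))$ nodes with probability at least $1-1/n$. There is a set for which $\exp(\Omega(\sqrt{n/\log n}))$ nodes are necessary with constant probability.

For a product of copies of one block, $D^2/w$ does not depend on the number of copies. The third result therefore gives the Shapley–Folkman order, up to a logarithm, without any product structure. For the cube itself, the bounds of [6] are sharper than ours.

Section 2 collects definitions and known inequalities. Section 3 proves the geometric theorem behind all four results. Section 4 derives the duality, decomposition and tree size bounds, together with the matching examples.

## 2 Preliminaries

Norms are Euclidean and logarithms are natural unless a base is shown. We write $\mathbf 1$ for the all-ones vector and $b^+$ for the positive part of $b$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$. The letters $C$ and $C_0$ denote absolute constants, and $C$ may change from line to line.

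**Assumption 1** We assume the following.

a) The set $X\subseteq\mathbb R^n$ is compact and has at least two points. Both $X$ and a point $x^0\in X$ are fixed before the data are drawn.

b) The entries of $c\in\mathbb R^n$ and $A\in\mathbb R^{m\times n}$, $m\ge1$, are independent standard Gaussians.

**Definition 1** (Gaussian width). For a nonempty compact set $T$, let $w(T):=\mathbb E\max_{x\in T}\xi^\top x$, where $\xi\sim\gamma$. We write $w:=w(X)$, $D:=\operatorname{diam}(X)$ and $\kappa:=w/D$.

The width is translation invariant, and $\kappa\le\sqrt n$.

**Definition 2** (Relaxations and duals). Let

$$\mathcal L_\rho(x,\lambda):=c^\top x+\lambda^\top(b-Ax)+\rho\|b-Ax\|,\qquad z_\rho^{\rm LR+}(\lambda):=\min_{x\in X}\mathcal L_\rho(x,\lambda),$$

and let $z^{\rm LR}(\lambda):=z_0^{\rm LR+}(\lambda)$. The Lagrangian duals of (1) and (2) are $z^{\rm LD}:=\sup_\lambda z^{\rm LR}(\lambda)$ and $z_\ge^{\rm LD}:=\sup_{\lambda\ge0}z^{\rm LR}(\lambda)$.

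These two duals equal the values of (1) and (2) with $X$ replaced by $\operatorname{conv}(X)$ [19].

*Remark 1* Replacing $X$ by $(X-x^0)/D$ and $b$ by $(b-Ax^0)/D$ subtracts $c^\top x^0$ from all the values above and divides them by $D$. We call the resulting problem *normalized*. In it, $0\in X$, $\|x\|\le1$ on $X$, and $w=\kappa$.

Let $d:=m+1$, and let $G\in\mathbb R^{d\times n}$ have first row $-c^\top$ followed by the rows of $A$. For $v\in\mathbb R^n$, $\eta\ge0$ and $\theta\in\mathbb R^d$, define

$$\Phi(v):=\max_{x\in X}v^\top x,\qquad T(v,\eta):=\{x\in X: v^\top x\ge\Phi(v)-\eta\},\qquad h(\theta):=\Phi(G^\top\theta).$$

Thus $h$ is the support function of the image $GX$. Let $x(v)$ be the lexicographically smallest point of $T(v,0)$.

**Definition 3** (Perturbed Lagrangian subproblem). For $\vartheta\in\mathbb R^d$ with $\|\vartheta\|\le1$, the perturbed Lagrangian subproblem draws a fresh vector $\xi\sim\gamma$ and returns

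$$x\big(G^\top\vartheta+\sqrt{1-\|\vartheta\|^2}\,\xi\big).$$

This is one linear optimization over $X$, so it splits into blocks when $X$ is a product. If the first coordinate of $\vartheta$ is positive, it is the classical Lagrangian relaxation with randomly perturbed costs. Random objectives are also used for sampling in [23] and for primal recovery in separable problems in [27].

### 2.1 Gaussian Inequalities

**Proposition 1** [8, 28]

a) *If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(F\ge\mathbb EF+t)\le e^{-t^2/2}$ for $t\ge0$. Moreover $\operatorname{Var}F\le1$, so $\mathbb P(F\le M)\ge1/2$ implies $\mathbb EF\le M+1$.*

b) *If $T$ is a nonempty compact subset of the unit ball and $H$ is a standard Gaussian $k\times n$ matrix, then $\max_{x\in T}\|Hx\|\le w(T)+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$.*

Part b) is Chevet's inequality combined with a). To check its constants, apply the Sudakov–Fernique inequality to the processes $u^\top Hx$ and $\xi^\top x+\zeta^\top u$, indexed by $x\in T$ and unit vectors $u$, where $\xi,\zeta$ are independent standard Gaussians. The increment variance of the second exceeds that of the first by $2(1-u^\top u')(1-x^\top x')\ge0$.

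We also use Borell's reverse hypercontractive inequality.

**Proposition 2** [5], [9, Theorem 1] *Let $Y$ and $Z$ be jointly Gaussian, each with the standard law, and let their cross-covariance matrix have operator norm $\tau$. If $\alpha,\beta\in(0,1]$ and $(1-\alpha)(1-\beta)\ge\tau^2$, then for Borel sets $E$ and $B$,*

$$\mathbb P(Y\in E,\ Z\in B)\ge\mathbb P(Y\in E)^{1/\alpha}\,\mathbb P(Z\in B)^{1/\beta}.$$

For $\tau\le1/2$, the choice $\alpha=1-2\tau^2$ and $\beta=1/2$ gives

$$\mathbb P(Y\in E,\ Z\in B)\ge\mathbb P(Y\in E)^{1+4\tau^2}\,\mathbb P(Z\in B)^2.\tag{4}$$

### 2.2 Two Counting Bounds

Since $\sum_{k\in\mathbb Z}e^{-k^2}<2$, we have

$$|\{q\in\mathbb Z^a:\|q\|^2\le M\}|\le2^ae^M.\tag{5}$$

**Proposition 3** *Let $T\subseteq\{0,1\}^{n_1}\times\mathbb R^{n_2}$ be nonempty and compact, and let $k=\lfloor\sqrt{2\pi}\,w(T)\rfloor$. The points of $T$ have at most $\sum_{i\le k}\binom{n_1}{i}\le(n_1+1)^k$ distinct binary parts.*

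*Proof* Otherwise, by Sauer's lemma [24], all 0/1 patterns occur on some set $I$ of $k+1$ binary coordinates. Choose $x\in T$, as a function of $(\xi_i)_{i\in I}$ alone, so that for $i\in I$ we have $x_i=1$ exactly when $\xi_i>0$. Then $w(T)\ge\mathbb E\,\xi^\top x=(k+1)/\sqrt{2\pi}$, a contradiction. $\square$

## 3 Near Convexity of the Image of $X$

Throughout this section the problem is normalized. The Dvoretzky–Milman theorem [28] says that $\operatorname{conv}(GX)$ is close to a ball of radius $\kappa$, with an error of order $\sqrt d$. We need a statement about the nonconvex set $GX$ itself, with an error of order $1/\kappa$ up to a logarithm.

The argument has two parts. First, perturbing a Gaussian objective by a relative amount $s$ moves the optimizer by about $s\kappa$ in the direction of the perturbation, but costs only about $s^2\kappa$. Second, this freedom can be used to steer the image of the optimizer to a prescribed point, with high accuracy.

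### 3.1 The Effect of a Perturbation

**Lemma 1** *Let $t\ge1$ and $0<s\le1/2$, and put $f_g(\xi):=x(\sqrt{1-s^2}\,g+s\xi)$. With probability at least $1-12e^{-t^2/2}$ over $g\sim\gamma$, both of the following hold.*

a) *The set of $\xi$ satisfying*

$$|\xi^\top f_g(\xi)-s\kappa|\le2t,\qquad \Phi(g)-g^\top f_g(\xi)\le2s(s\kappa+3t)\tag{6}$$

*has Gaussian measure at least $1/2$.*

b) *For every $\eta\ge0$, we have $w(T(g,\eta))\le s\kappa+3t+\eta/s$.*

*Proof* Let $\xi\sim\gamma$ be independent of $g$. The vectors $v=\sqrt{1-s^2}\,g+s\xi$ and $v'=\sqrt{1-s^2}\,\xi-sg$ are independent standard Gaussians, and

$$\xi^\top x(v)=s\Phi(v)+\sqrt{1-s^2}\,v'^\top x(v).$$

Except with probability $6e^{-t^2/2}$, the three numbers $|\Phi(v)-\kappa|$, $|v'^\top x(v)|$ and $|\xi^\top x(g)|$ are at most $t$. This gives the first inequality in (6). Since $v^\top x(v)\ge v^\top x(g)$, it also gives

$$\sqrt{1-s^2}\,\big(\Phi(g)-g^\top x(v)\big)\le s\,\xi^\top\big(x(v)-x(g)\big)\le s(s\kappa+3t),$$

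and hence the second. Part a) follows from Markov's inequality.

Fix $g$ satisfying a) and $\xi$ satisfying (6). For $x\in T(g,\eta)$, the inequality $v^\top x\le v^\top x(v)$ yields

$$\xi^\top x\le\xi^\top x(v)+\eta/s\le s\kappa+2t+\eta/s.$$

The maximum of $\xi^\top x$ over $T(g,\eta)$ therefore obeys this bound with probability at least $1/2$. Proposition 1a) gives b). $\square$

### 3.2 A Steering Lemma

The next lemma is the main step. We write a Gaussian matrix as a sum of independent parts of geometrically decreasing size and reveal them one at a time. Each part is used to cancel the error left by its predecessors. Following the measure of a set while a Gaussian is gradually revealed is an idea familiar from stochastic localization [15].

For a matrix $H\in\mathbb R^{m\times n}$ and $\|u\|<1$, let $\nu_{H,u}$ denote the law $N(H^\top u,(1-\|u\|^2)I_n)$.

**Lemma 2** *Let $m,J$ be positive integers, $K\ge mJ$, $\Lambda:=1400K$ and $W:=4000\sqrt K$. There is a set $U\subseteq\mathbb R^m$ of at most $e^{2\Lambda}$ vectors of norm at most $1/100$, depending only on $m,J,K$, with the following property.*

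*Let $f$ be a Borel map from $\mathbb R^n$ to the unit ball of $\mathbb R^n$. Let $E$ be a Borel set with $\gamma(E)\ge e^{-K}$ on which $|\xi^\top f(\xi)-W|\le W/100$. Let $z\in\mathbb R^m$ satisfy $\|z\|^2\le K$. For a standard Gaussian $m\times n$ matrix $H$, put*

$$\Omega_H:=\{\xi\in E:\ \|Hf(\xi)-z\|\le40\cdot2^{-J}\sqrt K\}.$$

*Then, with probability at least $1-e^{-K}$, some $u\in U$ satisfies $\nu_{H,u}(\Omega_H)\ge e^{-4\Lambda}/2$.*

*Proof* Note that $W^2\ge10^4\Lambda$. Let $s_j=2^{1-j}s_1$, where $s_1\in[\sqrt3/2,1]$ is chosen so that $\sum_{j=1}^Js_j^2=1$. Write $H=\sum_{j=1}^Js_jH_j$ with independent standard Gaussian matrices $H_j$. Define the rescaled errors

$$y_0(\xi):=-z/s_1,\qquad y_j(\xi):=2\big(y_{j-1}(\xi)+H_jf(\xi)\big).$$

By induction, $s_{j+1}y_j=\sum_{i\le j}s_iH_if-z$. In particular $Hf-z=s_{J+1}y_J$.

*Step 1: the invariants.* We construct sets $E=E_0\supseteq E_1\supseteq\cdots$, vectors $q_j\in\mathbb Z^m$ and integers $k_j\ge1$. The objects with index $j$ depend only on $H_1,\dots,H_j$. With them we associate

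$$u_j:=-\frac{q_{j-1}}W,\quad a_j:=\sum_{i\le j}H_i^\top u_i,\quad\sigma_j^2:=1-\sum_{i\le j}\|u_i\|^2,\quad\gamma_j:=N(a_j,\sigma_j^2I_n),$$

and $\mu_j:=\gamma_j(E_j)$. Let $q_0$ be a nearest integer vector to $y_0$, so that $\|q_0\|^2\le4K$. For $j\ge1$, put $M_j:=150(m+k_j)+\|q_{j-1}\|^2/10$. We will ensure that

$$\|y_j(\xi)-q_j\|\le\tfrac12\sqrt m\ \text{ on }E_j,\qquad\|q_j\|^2\le M_j,\qquad\mu_j\ge e^{-2M_j}\mu_{j-1}.\tag{7}$$

The first of these also holds for $j=0$.

The construction is *aborted* as soon as $k_1+\dots+k_j>7K$. As long as this has not happened, (7) gives

$$\sum_{i=1}^jM_i\le150(K+7K)+\frac1{10}\Big(4K+\sum_{i=1}^jM_i\Big).$$

Hence $\sum_{i=1}^jM_i\le1334K$, and

$$\sum_{i=0}^j\|q_i\|^2\le\Lambda,\qquad\mu_j\ge e^{-2\Lambda}.\tag{8}$$

*Step 2: one stage.* Condition on $H_1,\dots,H_{j-1}$, and suppose that the construction has not been aborted. Abbreviate $q=q_{j-1}$, $\mu=\mu_{j-1}$ and $\sigma=\sigma_{j-1}$. By (8), $\sigma^2\ge\sigma_j^2\ge1-10^{-4}$.

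On $E_{j-1}$ and for $i<j$, the identity $H_if=y_i/2-y_{i-1}$ and (7) give $\|H_if\|\le\|q_i\|/2+\|q_{i-1}\|+\sqrt m$. By Cauchy–Schwarz and (8),

$$|a_{j-1}^\top f|\le\frac1W\sum_{1\le i<j}\|q_{i-1}\|\,\|H_if\|\le\frac{\frac32\Lambda+\sqrt{mJ\Lambda}}W\le\frac W{100}.$$

Consequently,

$$\omega(\xi):=\frac{(\xi-a_{j-1})^\top f(\xi)}{\sigma^2W}\quad\text{satisfies}\quad|\omega(\xi)-1|\le\frac1{20}\ \text{ on }E_{j-1}.\tag{9}$$

Let $\xi=a_j+\sigma_j\xi'$, where $\xi'\sim\gamma$ is independent of everything else. Then $\xi$ has law $\gamma_{j-1}$, and its conditional law given $H_j$ is $\gamma_j$. The vector $\zeta=(\xi-a_{j-1})/\sigma$ is standard Gaussian, and its cross-covariance with $H_j$ has norm $\tau=\|u_j\|/\sigma\le1/2$.

By Gaussian regression, $R:=H_j-u_j\zeta^\top/\sigma$ is independent of $\xi$. Its columns are independent and centered, with covariance at most $I_m$. Moreover,

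$$H_jf(\xi)+\omega(\xi)q=Rf(\xi).$$

Given $\xi$, the right side is a centered Gaussian vector with covariance at most $I_m$. Thus $\mathbb E[e^{\|Rf\|^2/4}\mid\xi]\le2^{m/2}$, and

$$\mathbb P\big(\|Rf(\xi)\|^2>2m+4r\ \big|\ \xi\big)\le e^{-r}\qquad(r\ge0).\tag{10}$$

Put $\delta:=\|q\|^2/1000$. Since $W^2\ge10^4\Lambda$, we have $8\Lambda\tau^2\le\delta$. By (8), it follows that $\mu^{4\tau^2}\ge e^{-\delta}$. For an integer $k\ge1$, define the set

$$F_k:=\{\xi\in E_{j-1}:\ \|H_jf(\xi)+\omega(\xi)q\|^2\le2m+4(2k+\delta+1)\},$$

which depends on $H_j$. Let $B_k$ be the event, determined by $H_j$, that $\gamma_j(F_k)<\mu e^{-\delta-k}/2$.

We claim that $\beta:=\mathbb P(B_k)\le e^{-k}$. Suppose that $\beta>e^{-k}$. By (4) and (10), respectively,

$$\mathbb P(\xi\in E_{j-1},\ B_k)\ge\mu e^{-\delta}\beta^2,\qquad\mathbb P(\xi\in E_{j-1}\setminus F_k)\le\mu e^{-\delta-2k-1}\le\tfrac12\mu e^{-\delta}\beta^2.$$

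Therefore

$$\mathbb P(\xi\in F_k,\ B_k)\ge\tfrac12\mu e^{-\delta}\beta^2>\tfrac12\beta\mu e^{-\delta-k}.$$

The left side equals $\mathbb E[\gamma_j(F_k)1_{B_k}]$, which is at most $\frac12\beta\mu e^{-\delta-k}$ by the definition of $B_k$. This contradiction proves the claim.

Let $k_j$ be the least $k\ge1$ for which $B_k$ does not occur. Then

$$\mathbb P(k_j>k\mid H_1,\dots,H_{j-1})\le e^{-k}.\tag{11}$$

On $F_{k_j}$, write

$$y_j=2\big[(y_{j-1}-q)+(1-\omega)q+(H_jf+\omega q)\big].$$

By (7) and (9), a nearest integer vector to $y_j(\xi)$ has squared norm at most

$$3\Big(\tfrac94m+\tfrac1{100}\|q\|^2+4\big(2m+8k_j+4\delta+4\big)\Big)\le M_j.$$

Partition $F_{k_j}$ according to this integer vector. By (5), there are at most $2^me^{M_j}$ parts. Let $E_j$ be a part of largest $\gamma_j$-measure, and let $q_j$ be its integer vector. Then

$$\mu_j\ge\mu\,e^{-\delta-k_j-1-m-M_j}\ge\mu\,e^{-2M_j},$$

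so (7) holds at stage $j$.

*Step 3: completion of the construction.* Set $k_j=1$ at all stages after the construction is aborted. By (11), the conditional expectation of $e^{k_j/2}$ is at most $\sum_{k\ge1}e^{k/2-(k-1)}<e^{3/2}$. The construction is therefore aborted with probability at most $e^{3J/2-7K/2}\le e^{-2K}$.

If it is not aborted, then (7) and (8) show that on $E_J$,

$$\|Hf-z\|\le2^{-J}\big(\sqrt\Lambda+\tfrac12\sqrt m\big)\le40\cdot2^{-J}\sqrt K.$$

Hence $\gamma_J(\Omega_H)\ge e^{-2\Lambda}$.

*Step 4: removing the adaptivity.* Let $\mathcal Q$ be the set of sequences $\mathbf q=(q_0,\dots,q_{J-1})\in\mathbb Z^{mJ}$ with $\|\mathbf q\|^2\le\Lambda$. By (5), $|\mathcal Q|\le e^{2\Lambda}$. For a *fixed* $\mathbf q\in\mathcal Q$, define $u_j$, $a_J$, $\sigma_J$ and the measure $\gamma_J=\gamma^{\mathbf q}$ by the formulas of Step 1. Put $u(\mathbf q):=\sum_js_ju_j$, which has norm at most $1/100$. Let $U$ be the set of these vectors.

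For fixed $\mathbf q$, the vector $a_J+\sigma_J\xi'$ is standard Gaussian and is jointly Gaussian with $H$. Its conditional law given $H$ is $\nu_{H,u(\mathbf q)}$. Thus

$$\mathbb E[\gamma^{\mathbf q}(\Omega_H)\mid H]=\nu_{H,u(\mathbf q)}(\Omega_H).$$

By Step 3, $\sum_{\mathbf q}\gamma^{\mathbf q}(\Omega_H)\ge e^{-2\Lambda}$ with probability at least $1-e^{-2K}$. By Markov's inequality, with probability at least $1-2e^{-2K}\ge1-e^{-K}$ over $H$, this event has conditional probability at least $1/2$. For such $H$ we have $\sum_{\mathbf q}\nu_{H,u(\mathbf q)}(\Omega_H)\ge e^{-2\Lambda}/2$, and one term is at least $e^{-4\Lambda}/2$. $\square$

### 3.3 The Covering Theorem

We now show that, just below every supporting hyperplane of $GX$, there is a disk that perturbed Lagrangian subproblems cover densely.

**Theorem 1** *Suppose Assumption 1 holds and the problem is normalized. For $\varepsilon\in(0,1]$ and $p\in(0,1/2]$, put*

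$$\ell:=d\log\frac{2+\kappa}\varepsilon+\log\frac1p,\qquad t:=\sqrt{20\ell},\qquad\Delta:=\frac{10^{10}t^2}\kappa,$$

*and suppose that $\Delta\le t$. There is a list of at most $e^{C\ell}$ perturbed Lagrangian subproblems, depending only on $m,\kappa,\varepsilon,p$, with the following property. Let $S\subseteq X$ be the set of their solutions. With probability at least $1-p$, these statements hold for all unit vectors $\theta\in\mathbb R^d$.*

a) *There is a number $r$ with $|r-h(\theta)|\le\Delta$ such that every point of the disk*
$$\{z\in\mathbb R^d:\ \theta^\top z=r,\ \|z-r\theta\|\le10t\}$$
*is within $4\varepsilon$ of $GS$.*

b) *We have $|h(\theta)-\kappa|\le2t$. Every $y\in\operatorname{conv}(GX)$ with $\theta^\top y=h(\theta)$ satisfies $\|y-h(\theta)\theta\|\le10t$.*

c) *For every $\eta\ge0$, we have $w(T(G^\top\theta,\eta))\le5t+\eta\kappa/t$.*

*In particular, every boundary point of $\operatorname{conv}(GX)$ is within $\Delta+4\varepsilon$ of $GS$.*

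*Proof* The hypothesis says that $\kappa\ge10^{10}t$. Also $\ell\ge2$ and $t\ge\sqrt d$. We use Lemma 2 with

$$K=100t^2,\qquad W=40000\,t,\qquad J=\lceil\log_2(40\sqrt K/\varepsilon)\rceil.$$

Since $40\sqrt K\le\kappa$, we have $mJ\le3\ell\le K$. Put $s=W/\kappa\le1/2$.

Let $\mathcal N$ be an $(\varepsilon/\kappa^2)$-net of the unit sphere of $\mathbb R^d$. Let $\mathcal Z$ be an $\varepsilon$-net of the ball of radius $\sqrt K=10t$ in $\mathbb R^m$. By the usual volume bound, we may take $|\mathcal N|\le e^{3\ell}$ and $|\mathcal Z|\le e^\ell$. For $\theta\in\mathcal N$, fix a $d\times m$ matrix $P_\theta$ whose columns form an orthonormal basis of $\theta^\perp$. The list consists of the subproblems with parameters

$$\vartheta=\sqrt{1-s^2}\,\theta+sP_\theta u,\qquad\theta\in\mathcal N,\ u\in U,\tag{12}$$

each repeated $\lceil20\ell e^{4\Lambda}\rceil$ times. Its length is at most $e^{C\ell}$.

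*Directions in the net.* Fix $\theta\in\mathcal N$. Then $g=G^\top\theta$ and $H=P_\theta^\top G$ are independent and standard Gaussian. Apply Proposition 1a) to $\Phi(g)$, Lemma 1b) with $t/\kappa$ in place of $s$, and Proposition 1b) conditionally on $g$. Except with probability $15e^{-10\ell}$, we obtain

$$|\Phi(g)-\kappa|\le t,\qquad w(T(g,\eta))\le4t+\frac{\eta\kappa}t\ \ (\eta\ge0),\qquad\max_{x\in T(g,4/\kappa)}\|Hx\|\le7t.\tag{13}$$

Next apply Lemma 1a) with $s=W/\kappa$, which fails with probability at most $12e^{-10\ell}$. On a set of $\xi$ of measure at least $1/2$,

$$|\xi^\top f_g(\xi)-W|\le2t\le W/100,\qquad\Phi(g)-3W^2/\kappa\le g^\top f_g(\xi)\le\Phi(g).$$

The last interval has length at most $\kappa$, so it is covered by at most $e^\ell$ intervals of length $\varepsilon$. Hence there are a number $r_\theta$ in it and a subset $E$ with $\gamma(E)\ge e^{-\ell}/2\ge e^{-K}$ on which $|g^\top f_g(\xi)-r_\theta|\le\varepsilon$. Both depend only on $g$.

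For each $z\in\mathcal Z$, apply Lemma 2 to $f_g$, $E$ and $z$, conditionally on $g$. The subproblem (12) returns $f_g(\xi)$ with $\xi\sim\nu_{H,u}$, because

$$G^\top\vartheta=\sqrt{1-s^2}\,g+sH^\top u,\qquad1-\|\vartheta\|^2=s^2(1-\|u\|^2).$$

So, except with probability $e^{-K}$, there is a $u\in U$ for which each repetition returns, with probability at least $e^{-4\Lambda}/2$, a point $x$ satisfying $|g^\top x-r_\theta|\le\varepsilon$ and $\|Hx-z\|\le\varepsilon$. All repetitions fail with probability at most $e^{-10\ell}$. Since $Gx=(g^\top x)\theta+P_\theta Hx$, success for every $z\in\mathcal Z$ puts the disk in a), with $r=r_\theta$, within $3\varepsilon$ of $GS$.

Finally, by Proposition 1b), $\max_{x\in X}\|Gx\|\le2\kappa$ except with probability $e^{-10\ell}$. The total probability of failure is at most

$$e^{-10\ell}+e^{3\ell}\big(27e^{-10\ell}+e^\ell(e^{-K}+e^{-10\ell})\big)\le30e^{-6\ell}\le p.$$

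*All directions.* Given a unit vector $\theta$, choose $\theta'\in\mathcal N$ within $\varepsilon/\kappa^2$ of it. Then $|(\theta-\theta')^\top Gx|\le2/\kappa$ on $X$. Hence

$$|h(\theta)-h(\theta')|\le2/\kappa,\qquad T(G^\top\theta,\eta)\subseteq T(G^\top\theta',\eta+4/\kappa).$$

Together with (13), this proves c) and the first assertion of b).

A point $y$ as in b) lies in the convex hull of the image of $T(G^\top\theta,0)$. By (13), it is within $7t$ of the line $\mathbb R\theta'$. It is therefore within $7t+2/\kappa\le10t$ of $\mathbb R\theta$, which completes b).

For a), take $r=r_{\theta'}$, so that $|r-h(\theta)|\le(3W^2+2)/\kappa\le\Delta$. The points of the disk for $\theta'$ have norm at most $3\kappa$. The planar rotation taking $\theta'$ to $\theta$ therefore moves them by at most $3\varepsilon/\kappa\le\varepsilon$.

For the last assertion, let $\theta$ be an outer unit normal at the boundary point $y$. By b), the point $y+(r-h(\theta))\theta$ lies in the disk in a). $\square$

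## 4 Duality Gaps and Decomposition

### 4.1 ALD for Equality Constraints

For $\|b-Ax^0\|\le w/2$, define the multiplier

$$\lambda(b):=\frac{b-Ax^0}{\sqrt{w^2-\|b-Ax^0\|^2}}.$$

It does not depend on $c$, and $\|\lambda(b)\|\le1$.

**Proposition 4** *In the setting of Theorem 1, suppose that statements a) and b) hold. Let $\|b\|\le\kappa/2$ and $\|b'-b\|\le t$. Then some $x\in S$ satisfies*

$$\|Ax-b'\|\le4\varepsilon,\qquad c^\top x\le z^{\rm LR}(\lambda(b))+\|b'-b\|+2\Delta+4\varepsilon,$$

*where the Lagrangian relaxation has right-hand side $b$.*

*Proof* Let $\beta=b/\kappa$, $\theta_0=\sqrt{1-\|\beta\|^2}\ge\sqrt3/2$ and $\theta=(\theta_0,\beta)$. Then $\lambda:=\lambda(b)=\beta/\theta_0$, and

$$z^{\rm LR}(\lambda)=\lambda^\top b-h(\theta)/\theta_0.$$

Take $r$ from Theorem 1a), so that $|r-\kappa|\le\Delta+2t\le3t$. Let $z=(z_0,b')$ with $z_0=(r-\beta^\top b')/\theta_0$. Then $\theta^\top z=r$, and

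$$|z_0-\kappa\theta_0|=\frac{|r-\kappa+\beta^\top(b-b')|}{\theta_0}\le5t.$$

Since $\kappa\theta=(\kappa\theta_0,b)$, we get $\|z-r\theta\|\le\|z-\kappa\theta\|\le6t$. So $z$ lies in the disk, and some $x\in S$ has $\|Gx-z\|\le4\varepsilon$. For this point $\|Ax-b'\|\le4\varepsilon$, and

$$c^\top x\le-z_0+4\varepsilon=\lambda^\top b'-r/\theta_0+4\varepsilon\le z^{\rm LR}(\lambda)+\lambda^\top(b'-b)+2\Delta+4\varepsilon.\qquad\square$$

**Theorem 2** *Suppose Assumption 1 holds, $\rho\ge0$, $p\in(0,1/2]$, and $\kappa^2\ge C_0L(\rho)$, with $L(\rho)$ as in (3). Put $\Gamma:=C\,L(\rho)D^2/w$. There is a list of at most $e^{CL(\rho)}$ perturbed Lagrangian subproblems, depending only on $m,\kappa,\rho,p$, whose solution set $S$ has the following property. With probability at least $1-p$, for all $b$ with $\|b-Ax^0\|\le w/2$,*

$$z^{\rm LR}(\lambda(b))\le z^{\rm LD}\le z_\rho^{\rm LD+}\le\sup_\lambda\min_{x\in S}\mathcal L_\rho(x,\lambda)\le z^{\rm LR}(\lambda(b))+\Gamma.\tag{14}$$

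*In particular, a minimizer of $\mathcal L_\rho(\cdot,\lambda(b))$ over $S$ minimizes this function over $X$ to within $\Gamma$, and its value is within $\Gamma$ of $z_\rho^{\rm LD+}$.*

*Proof* Normalize the problem and take $\varepsilon=1/((2+\kappa)(1+\rho))$. Then $L(\rho)\le\ell\le2L(\rho)$, so Theorem 1 applies when $C_0$ is large enough. Only the last inequality in (14) needs proof.

Given $\lambda$, let $b'=b+4\varepsilon\lambda/\|\lambda\|$, with $b'=b$ if $\lambda=0$. Take $x\in S$ from Proposition 4. Then $\|b-Ax\|\le8\varepsilon$, and

$$\lambda^\top(b-Ax)=-4\varepsilon\|\lambda\|+\lambda^\top(b'-Ax)\le0.$$

Therefore

$$\mathcal L_\rho(x,\lambda)\le z^{\rm LR}(\lambda(b))+2\Delta+8(1+\rho)\varepsilon\le z^{\rm LR}(\lambda(b))+CL(\rho)/\kappa.$$

Undoing the normalization multiplies the error by $D$, and $D/\kappa=D^2/w$. The final assertion follows from (14) and the inequality $\mathcal L_\rho(x,\lambda(b))\ge z^{\rm LR}(\lambda(b))$ on $X$. $\square$

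*Remark 2* The number of subproblems is at most $((2+\kappa)(1+\rho))^{C(m+1)}p^{-C}$. For fixed $m$, it is polynomial in $n$, $\rho$ and $1/p$. The method takes $w$ and $D$, which depend only on $X$, as known. Any other norm is bounded by a multiple of the Euclidean norm, so it is covered by changing $\rho$ accordingly.

Theorem 2 says that, in the range it covers, the ALD bound grows at most logarithmically with the penalty coefficient. Next, we show that this rate is attained.

**Proposition 5** *Fix $m\ge1$ and $\rho\ge1$. Let $X$ consist of the $n$ coordinate unit vectors, and let $b=0$. With probability tending to one as $n\to\infty$,*

$$z_\rho^{\rm LD+}-z^{\rm LD}\ge\frac m{10}\,\frac{D^2}w\,\log(\rho\kappa).$$

*Proof* Here $D^2=2$ and $w\sim\sqrt{2\log n}$. Let $Q$ be the standard Gaussian tail function. Define $t$ by $nQ(t)=k:=\log\log n$. Then $t\sim w$ and $k=O(\log t)$. Put $s=m\log(\rho t)/(4t)$, and let $A_i$ be the $i$th column of $A$.

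The number of indices with $c_i\le-t$ tends to infinity in probability. Their columns are independent of $c$, so with probability tending to one they meet every open orthant. Their convex hull then contains $0$, which gives $z^{\rm LD}\le-t$.

The Gaussian hazard rate is increasing, and at $t\ge1$ it lies in $[t,2t]$. Hence $Q(t+s)\le e^{-st}Q(t)$ and $Q(t-s)\le e^{2st}Q(t)$. The expected number of indices with $c_i\le-t-s$ is thus at most $k(\rho t)^{-m/4}$, which tends to zero. The expected number with $c_i\le-t+s$ and $\|A_i\|\le2s/\rho$ is at most

$$ke^{2st}\Big(\frac{2s}\rho\Big)^m=k\Big(\frac{m\log(\rho t)}{2\sqrt{\rho t}}\Big)^m,$$

which also tends to zero. When neither kind of index occurs,

$$z_\rho^{\rm LD+}\ge z_\rho^{\rm LR+}(0)=\min_i\{c_i+\rho\|A_i\|\}\ge-t+s.$$

The claim follows because $s\sim(m/8)(D^2/w)\log(\rho\kappa)$. $\square$

With $p=1/\kappa$, this example satisfies the hypotheses of Theorem 2 with probability tending to one. The two bounds then differ by an absolute constant factor.

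### 4.2 The Duality Gap for Inequality Constraints

For problem (2), the subproblems produce a point that is exactly feasible.

**Theorem 3** *Suppose Assumption 1 holds, $p\in(0,1/2]$, and $\kappa^2\ge C_0L(0)$. There is a list of at most $e^{CL(0)}$ perturbed Lagrangian subproblems, depending only on $m,\kappa,p$, with the following property. With probability at least $1-p$, for every $b$ with $\|(b-Ax^0)^+\|\le w/2$, one of their solutions $x$ satisfies $Ax\ge b$ and*

$$z_\ge^{\rm LD}\le z_\ge^{\rm IP}\le c^\top x\le z_\ge^{\rm LD}+C\,L(0)\,\frac{D^2}w.$$

*Proof* Normalize the problem and apply Theorem 1 with $\varepsilon=1/(2+\kappa)$. Use Proposition 4 with $b^+$ in place of $b$ and with $b'=b^++4\varepsilon\mathbf 1$. This is allowed because $4\varepsilon\sqrt m\le t$. The resulting point satisfies $Ax\ge b^+\ge b$.

The multiplier $\lambda=\lambda(b^+)$ is nonnegative, and $\lambda^\top b=\lambda^\top b^+$. The value $z^{\rm LR}(\lambda)$ is therefore the same for the right-hand sides $b$ and $b^+$, and it is at most $z_\ge^{\rm LD}$. Hence

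$$c^\top x\le z_\ge^{\rm LD}+4\varepsilon\sqrt m+2\Delta+4\varepsilon\le z_\ge^{\rm LD}+CL(0)/\kappa.\qquad\square$$

**Corollary 1** *For every $\delta\in(0,1]$ there are constants $c_\delta,C_\delta>0$ with the following property. Suppose Assumption 1 holds, $X\subseteq\{0,1\}^n$ has at least $2^{\delta n}$ points, $n\ge2$, and $m\log n\le c_\delta n$. With probability at least $1-1/n$, for all $b$ with $\|(b-Ax^0)^+\|\le c_\delta n$, the duality gap of (2) is at most $C_\delta m\log n$. Given $w$ and $D$, a feasible solution within this gap is found by $n^{O(m)}$ linear optimizations over $X$.*

*Proof* Proposition 3 and the entropy bound for binomial sums give $w\ge c'_\delta n$ for some $c'_\delta>0$. Since $D\le\sqrt n$, we have $D^2/w\le1/c'_\delta$ and $c'_\delta\sqrt n\le\kappa\le\sqrt n$. Apply Theorem 3 with $p=1/n$. $\square$

*Remark 3* The assumption that the data are centered cannot be dropped. Let $X$ consist of the binary vectors with $\mathbf 1^\top x\le n/3$ or $\mathbf 1^\top x\ge2n/3$. Let $c$ and the single constraint row $a$ have independent $N(1,10^{-4})$ entries, and let $b=n/2$. With probability tending to one, $c$ and $a$ are within $n/100$ of $\mathbf 1$ in the $\ell_1$ norm. Every feasible point of (2) then costs at least $0.65n$. The point $0.51\cdot\mathbf 1\in\operatorname{conv}(X)$ satisfies the constraint and costs at most $0.52n$. The gap is thus linear in $n$, although $D^2/w$ is bounded.

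### 4.3 Exact Solution by Branch-and-Price

Suppose now that $X$ is the intersection of a polytope with $\{0,1\}^{n_1}\times\mathbb R^{n_2}$. We consider the standard best-bound algorithm for (2). A node fixes some binary variables, and its bound is the Lagrangian dual of the restricted problem. The algorithm repeatedly selects an open node of least bound and proceeds as follows.

- If the bound is not smaller than the incumbent value, which is initially $+\infty$, it stops.
- Otherwise, if the solution found for the node's convexified problem lies in $X$, it updates the incumbent and closes the node. This always happens when all binary variables are fixed.
- Otherwise, it branches on an arbitrary unfixed binary variable.

Bounding a best-bound tree by counting solutions of small reduced cost follows Dey, Dubey and Molinaro [11]. Here the count comes from Gaussian width.

**Theorem 4** *Suppose Assumption 1 holds, $X$ is as above, and $p\in(0,1/2]$. With probability at least $1-p$, for all $b\in\mathbb R^m$ and all branching rules, the algorithm solves (2) or proves it infeasible in at most $2(n_1+1)^{k+1}$ nodes, where*

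$$k=C\,D\sqrt{(m+1)L(0)}.$$

*In particular, if $X\subseteq[0,1]^n$ and $n\ge2$, the tree has $\exp(O(m\sqrt n\log^{3/2}n))$ nodes with probability at least $1-1/n$.*

*Proof* At every iteration, either the incumbent is optimal, or an optimal solution lies in an open node, or the problem is infeasible. In each case, a node that is branched on has a finite bound that is at most $z_\ge^{\rm IP}$.

We claim that there is a set $T\subseteq X$ of width at most $CD\sqrt{dL(0)}$ that meets every such node. If $\kappa^2<C_0L(0)$, take $T=X$. Otherwise, normalize the problem and apply Theorem 1 with $\varepsilon=1/(2+\kappa)$. Define

$$O:=\{(y_0,y')\in\mathbb R\times\mathbb R^m:\ y_0\ge-z_\ge^{\rm IP},\ y'\ge b\},$$

with no condition on $y_0$ if (2) is infeasible. The interior of $O$ contains no point of $GX$. Every branched node has a point in its convex hull whose image lies in $O$. We may therefore assume that $O$ meets $\operatorname{conv}(GX)$.

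Let $\tau\ge0$ be the largest number for which $O+\tau\mathbf 1$ meets $\operatorname{conv}(GX)$, and let $y^*$ be a common point. By maximality, the interior of $O+\tau\mathbf 1$ misses $\operatorname{conv}(GX)$. So there is a unit vector $\theta$ with $\theta^\top y\ge h(\theta)$ on $O+\tau\mathbf 1$. In particular, $y^*$ is a boundary point of $\operatorname{conv}(GX)$.

By Theorem 1, some point of $GX$ is within $\Delta+4\varepsilon$ of $y^*$. If $\tau>\Delta+4\varepsilon$, that point would lie in the interior of $O$. Hence $\tau\le\Delta+4\varepsilon$, and

$$\theta^\top y\ge h(\theta)-\eta\quad\text{for all }y\in O,\qquad\text{where }\eta:=\sqrt d\,(\Delta+4\varepsilon).$$

By linearity, every branched node contains a point of $T:=T(G^\top\theta,\eta)$. Theorem 1c) gives $w(T)\le5t+\eta\kappa/t\le C\sqrt{dL(0)}$. Undoing the normalization proves the claim.

By Proposition 3, the points of $T$ have at most $(n_1+1)^k$ binary parts. The nodes consistent with one binary part lie on a single path, so at most $n_1$ of them are branched on. The tree therefore has at most $2n_1(n_1+1)^k+1$ nodes. For the last assertion, use $D\le\sqrt n$, $\kappa\le\sqrt n$ and $p=1/n$. $\square$

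The polynomial bound known for the cube does not extend to general sets. The next example shows that the exponent $\sqrt n$ in Theorem 4 is the right one.

**Proposition 6** *Let $r=\lfloor\sqrt n/(40\sqrt{\log n})\rfloor$ and*

$$X=\{x\in\{0,1\}^n:\ \mathbf 1^\top x\le r\ \text{ or }\ \mathbf 1^\top x\ge n-r\}.$$

*Let $m=1$ and $b=-\sqrt n/2$. For large $n$, with probability at least $1/50$, every tree that solves (2) by branching on variables and using Lagrangian dual bounds has at least $2^r$ nodes.*

*Proof* Write $a^\top$ for the row of $A$. The event

$$-2\sqrt n\le a^\top\mathbf 1\le-\sqrt n,\qquad c^\top\mathbf 1\le-\sqrt n$$

has probability greater than $0.021$. Except with probability $4/n$, all entries of $a$ and $c$ have absolute value at most $2\sqrt{\log n}$. Suppose that both events hold.

Call $x\in X$ *low* if $\mathbf 1^\top x\le r$, and *high* otherwise. On low points, $a^\top x$ and $c^\top x$ are within $\sqrt n/20$ of zero. On high points, they are within $\sqrt n/20$ of $a^\top\mathbf 1$ and $c^\top\mathbf 1$. Hence exactly the low points are feasible, and $z_\ge^{\rm IP}\ge-\sqrt n/20$.

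A node with at most $r$ fixed variables contains a low point $x'$ and a high point $x''$. The combination $\bar x=\frac45x'+\frac15x''$ satisfies

$$a^\top\bar x\ge-0.45\sqrt n\ge b,\qquad c^\top\bar x\le-0.15\sqrt n<z_\ge^{\rm IP}.$$

So every node of depth at most $r$ must be branched on. $\square$

## 5 Conclusions and final remarks

For Gaussian data, two parameters of $X$, its diameter and its width, control the gain of ALD over LD and the duality gap of the inequality constrained problem. Under the hypotheses of Theorem 2, the gain is at most logarithmic in the penalty coefficient, and a parallel batch of linear subproblems solves ALD to that accuracy. For mixed binary linear sets in the unit cube and fixed $m$, the remaining gap can be closed by branch-and-price in subexponentially many nodes.

The results have limits. The absolute constants are large, and we have made no attempt to reduce them. The decomposition in Theorem 2 has an additive error, and Remark 3 shows that the gap bound can fail for data that are not centered. Proposition 6 applies only to branching on variables. We do not know whether, for every $X\subseteq\{0,1\}^n$ and fixed $m$, problem (2) with Gaussian data can be solved *exactly* by polynomially many linear optimizations over $X$. A positive answer would seem to require a version of Theorem 1 that holds locally, at every distance from the optimal solution.

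## References

1. Aubin, J.P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research* **1**(3), 225–245 (1976)
2. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* **35**(4), 855–881 (2006)
3. Bhardwaj, A., Narayanan, V., Pathapati, A.: Exact augmented Lagrangian duality for mixed integer convex optimization. *SIAM Journal on Optimization* **34** (2024)
4. Boland, N.L., Eberhard, A.C.: On the augmented Lagrangian dual for integer programming. *Mathematical Programming* **150**(2), 491–509 (2015)
5. Borell, C.: Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* **180**, 225–234 (1982)
6. Borst, S., Dadush, D., Huiberts, S., Tiwari, S.: On the integrality gap of binary integer programs with Gaussian data. *Mathematical Programming* **197** (2023). arXiv:2012.08346
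7. Borst, S., Dadush, D., Mikulincer, D.: Integrality gaps for random integer programs via discrepancy. *Proceedings of SODA* (2023). arXiv:2203.11863
8. Boucheron, S., Lugosi, G., Massart, P.: *Concentration Inequalities*. Oxford University Press (2013)
9. Chen, W.K., Dafnis, N., Paouris, G.: Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* **280**, 643–689 (2015)
10. Cifuentes, D., Dey, S.S., Xu, J.: Lagrangian dual for integer optimization with zero duality gap that admits decomposition. *Proceedings of IPCO* (2025). arXiv:2411.12085
11. Dey, S.S., Dubey, Y., Molinaro, M.: Branch-and-bound solves random binary IPs in polytime. *Proceedings of SODA* (2021). arXiv:2007.15192
12. Dey, S.S., Molinaro, M., Xu, J.: Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383 (2026)
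13. Dey, S.S., Xu, J.: Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective. arXiv:2601.19003 (2026)
14. Dyer, M.E., Frieze, A.M.: Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research* **14**(1), 162–176 (1989)
15. Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* **23**, 532–569 (2013)
16. Feizollahi, M.J., Ahmed, S., Sun, A.: Exact augmented Lagrangian duality for mixed integer linear programming. *Mathematical Programming* **161**, 365–387 (2017)
17. Frieze, A., Pegden, W., Sorkin, G., Tkocz, T.: Minimum-weight combinatorial structures under random cost-constraints. arXiv:1910.08977 (2019)
18. Frieze, A., Tkocz, T.: A randomly weighted minimum spanning tree with a random cost constraint. arXiv:1905.01229 (2019)
19. Geoffrion, A.M.: Lagrangean relaxation for integer programming. *Mathematical Programming Study* **2**, 82–114 (1974)
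20. Gu, X., Ahmed, S., Dey, S.S.: Exact augmented Lagrangian duality for mixed integer quadratic programming. *SIAM Journal on Optimization* **30**(1), 781–797 (2020)
21. Lee, J., Onn, S., Weismantel, R.: Nonlinear optimization over a weighted independence system. arXiv:0805.0954 (2008)
22. Lefebvre, H., Schmidt, M.: Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization. Optimization Online (2024)
23. Papandreou, G., Yuille, A.L.: Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. *Proceedings of ICCV* (2011)
24. Sauer, N.: On the density of families of sets. *Journal of Combinatorial Theory, Series A* **13**(1), 145–147 (1972)
25. Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. *Econometrica* **37**(1), 25–38 (1969)
26. Sun, K., Sun, M., Yin, W.: Decomposition methods for global solution of mixed-integer linear programs. *SIAM Journal on Optimization* **34** (2024). arXiv:2102.11980
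27. Udell, M., Boyd, S.: Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications* **64**, 355–378 (2016)
28. Vershynin, R.: *High-Dimensional Probability*. Cambridge University Press (2018)
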